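# APPROXIMATE LEARNING OF MULTIPLE CONTEXT-FREE LANGUAGES FROM RANDOM CORRECTIONS IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study a teacher who corrects a prefix by completing it to a uniformly random word of $L_n$, the set of words of length $n$ in the target language. We prove that these corrections suffice, with no equivalence queries, to approximate $L_n$ for every multiple context-free grammar of fixed fan-out and rank. This includes every context-free grammar, however ambiguous. With probability $1-\delta$, the learner outputs a recognizer and a uniform sampler for a set $H$ with $|H\triangle L_n|\le\varepsilon|L_n|$. The error is relative, so the guarantee is meaningful for exponentially sparse languages. For grammars of size at most $s$ over $\Sigma$, the running time is $(sn|\Sigma|/\varepsilon\delta)^{O(\log^3 n)}$. The hypothesis is a program and need not be a grammar. The corrections are used only as random positive examples and as membership tests. With least corrections alone, the same task needs exponentially many queries even for regular languages.

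Keywords: computational learning theory, query learning, correction query, positive examples, context-free languages, mildly context-sensitive languages

## 1. Introduction

Angluin [3] showed that deterministic finite automata (DFA) can be learned from membership and equivalence queries. Becerra-Bonache, Bibire and Dediu [5] replaced membership queries by *correction queries*, whose answer is the least completion of the queried string. They closed with three goals: to use multiple correct answers, to dispense with equivalence queries, and to reach context-free and mildly context-sensitive languages.

Progress on these goals has concerned special classes. Corrections alone suffice for $k$-reversible and pattern languages [20]. With equivalence queries one can learn simple deterministic languages [13] and congruential multiple context-free languages [22]. For the full classes there is a barrier. Under cryptographic assumptions, neither nondeterministic automata nor context-free grammars can be predicted in polynomial time with membership queries under arbitrary distributions [4].

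A teacher who has many correct answers may choose one at random. This is the conditional sampling model of Kakade, Krishnamurthy, Mahajan and Zhang [14]. In it, Liu and Moitra [17] learn in polynomial time every distribution whose prefix–suffix matrices have small rank. This covers the uniform distribution on the words of length $n$ accepted by an unambiguous automaton. The rank is exponential, however, for palindromes, for the copy language and for some ambiguous finite automata. De, Diakonikolas and Servedio [8] learn DNF formulas with relative error from uniform positive examples in quasi-polynomial time. When a context-free grammar is *given*, its words can be approximately counted and sampled [10, 18].

We address the three goals together. For every multiple context-free grammar of fixed fan-out and rank, the words of a given length can be learned with small relative error from random corrections alone, in quasi-polynomial time. The teacher's answers depend only on the language, and reveal no derivations or nonterminals. To our knowledge, no subexponential algorithm for this task has been published even for context-free grammars. We do not obtain polynomial time, and our hypothesis is not a grammar.

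The proof uses several known ideas:

- the decomposition of a circuit into balanced products [12, 6];
- sampling upwards through a shallow circuit [10];
- contexts as substitutes for nonterminals [22];
- weak regularity of matrices [9, 21, 1];
- unequal penalties for the two kinds of error [15].

Two further steps are needed. First, we show how to fill arbitrary gaps in a word at random without knowing the grammar. Second, we combine hypotheses for smaller gaps so that their errors propagate *linearly*. A direct combination turns relative error $e$ into about $\sqrt e$, which is useless after $\log n$ levels. A decreasing sequence of penalties avoids this loss.

Section 2 contains definitions and basic remarks, which are proved in the Annex. Section 3 presents the algorithm, its correctness and its time analysis. Section 4 gives an example and a comparison with earlier results, and Section 5 concludes.

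## 2. Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word and $L\subseteq\Sigma^*$ the target language. We fix $n\ge2$ and write $L_n=L\cap\Sigma^n$ and $Tail_L(\alpha)=\{\beta\mid\alpha\beta\in L\}$. We distinguish two queries.

- *Correction query* (CQ) [5]. Given $\alpha$, the teacher returns the least word of $Tail_L(\alpha)$ in length-lexicographic order.
- *Random correction query* (RCQ). Given $\alpha$ with $|\alpha|\le n$, the teacher returns an independent, uniformly random word of $Tail_L(\alpha)\cap\Sigma^{n-|\alpha|}$.

In both cases the answer is a special symbol $\varphi$ if there is no such word. An RCQ on $\lambda$ gives a random positive example, and an RCQ on a word of length $n$ is a membership query (MQ). Our learner uses only these two cases.

The first remark explains why we use random corrections and why we allow an error.

**Remark 1** Let $w$ be uniform in $\{0,1\}^n$, and consider a learner that asks $q$ queries.

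1. There are languages $L^w$, accepted by DFA with $O(n)$ states, for which a learner using only CQs achieves relative error below 1 at length $n$ with probability at most $(2q+1)/2^n$.
2. A learner using only RCQs identifies $\{0,1\}^n\setminus\{w\}$ exactly with probability at most $(q+1)/2^n$.

In a *multiple context-free grammar* (MCFG) [19] of fan-out $k$ and rank $r$, each nonterminal derives tuples of a fixed number, at most $k$, of words. A rule builds a tuple by concatenating terminal letters and the components of at most $r$ derived tuples, using each component exactly once. The start symbol derives single words. The size of the grammar is the total length of its rules. A context-free grammar can be converted to an MCFG with $k=1$ and $r=2$ with linear growth in size.

Let $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$, let $\Sigma^I$ be the set of assignments of letters to the positions in $I$. For assignments $x,z$ on disjoint sets, $xz$ denotes their union. Products of sets are understood in the same way.

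Fix a family $\mathcal J$ of subsets of $[n]$ and a number $m\ge|\mathcal J|$. A *system on $I$* is an acyclic circuit in which each gate has a *scope* $I\cap J$, for some $J\in\mathcal J$, and computes a set of assignments on that scope. There are three kinds of gates.

- A leaf has a scope of size at most one and computes an arbitrary set.
- A union gate has any number of children, all with the same scope as itself.
- A product gate has two children, whose scopes partition its own.

The output gate has scope $I$. Let $\mathcal C(I)$ be the class of sets computed by systems on $I$ with at most $m$ gates. Unions need not be disjoint.

**Remark 2** Fix $k$ and $r$, and let $\mathcal J$ consist of all unions of at most $k(2r+1)$ intervals. There is $m=(sn)^{O(1)}$ such that $L_n\in\mathcal C([n])$ for every MCFG of fan-out $k$, rank $r$ and size at most $s$.

For $|I|\ge2$, a *split* of $I$ is a pair $(I_1,I_2)=(I\cap J,\,I\setminus J)$, with $J\in\mathcal J$, whose parts both have size at most $2|I|/3$. A *rectangle* across this split is a set $R\times R'$ with $R\subseteq\Sigma^{I_1}$ and $R'\subseteq\Sigma^{I_2}$.

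**Remark 3** Let $F\in\mathcal C(I)$.

1. Fixing the letters outside a subset $I'\subseteq I$ gives a set in $\mathcal C(I')$.
2. If $|I|\ge2$, then $F$ is a union of at most $m$ rectangles $R\times R'$, each across some split $(I_1,I_2)$, with $R\in\mathcal C(I_1)$ and $R'\in\mathcal C(I_2)$.

A *presentation* of a set $G$ consists of a recognizer, an integer $cap(G)\ge|G|$ called its *capacity*, and a sampler. The sampler returns each element of $G$ with probability exactly $1/cap(G)$, and otherwise returns $\bot$. The empty set may have capacity 0.

Presentations are closed under three operations. Products multiply capacities. Intersection with a set for which we have a recognizer preserves the capacity. Unions add capacities: as in [16], choose a set in proportion to its capacity, run its sampler, and discard the result if it belongs to an earlier set. Capacities can also be changed.

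**Remark 4** Let $G$ be presented, and let $c\ge1$ be an integer with $cap(G)\le Dc$, where $D\ge1$. Using $poly(D,N)$ samples, we can perform a test that, with probability at least $1-2^{-4N}$, accepts if $|G|\le c/4$ and refuses if $|G|>c/2$. If $|G|\le c/2$, we can construct a sampler of capacity $c$ that calls the old sampler $O(D)$ times in expectation.

To *resize $G$ to $c$* means to run this test and, if it accepts, to adopt the new sampler.

## 3. Learning with Random Corrections Algorithm (LRCA)

Let $\varepsilon,\delta\in(0,1)$. Let $N$ be an integer that is at least $m$, $|\Sigma|$, $n\log_2(|\Sigma|+1)$, $1/\varepsilon$, $1/\delta$ and a sufficiently large absolute constant. One RCQ detects whether $L_n$ is empty, so we assume that it is not.

**Theorem 1** *Let $L_n\in\mathcal C([n])$. Suppose the learner knows $n$, $\Sigma$, $\mathcal J$, $m$ and $N$, can ask MQs, and receives independent positive examples from a distribution giving each word of $L_n$ probability at least $1/(N|L_n|)$. Then LRCA uses $N^{O(\log n)}$ examples, $N^{O(\log^2n)}$ MQs and time $N^{O(\log^3n)}$. With probability at least $1-\delta$, it outputs a recognizer and a uniform sampler for a set $H\subseteq\Sigma^n$ with*
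$$|H\triangle L_n|\le\varepsilon|L_n|.$$
*Neither program consults the teacher. Both run in time $N^{O(\log^3n)}$, the sampler in expectation.*

The uniform distributions on $H$ and $L_n$ are then within total variation distance $\varepsilon$. Remark 2 gives the following consequence.

**Corollary 2** *Fix $k$ and $r$. Given $n$, $\Sigma$, $s$, $\varepsilon$ and $\delta$, a learner using only RCQs achieves this approximation for every MCFG of fan-out $k$, rank $r$ and size at most $s$, in time $(sn|\Sigma|/\varepsilon\delta)^{O(\log^3n)}$. In particular, this holds for all context-free grammars and all nondeterministic finite automata.*

We prove the theorem through a sequence of lemmas. Put
$$d=\lceil\log_{3/2}n\rceil,\qquad\eta=N^{-(8d+2)}.$$
A quantity is *moderate* if it is at most $N^{O(d)}$.

A *region* is a set obtained from $[n]$ by repeatedly taking a part of a split. Its *height* is $\lceil\log_{3/2}|I|\rceil$, which decreases at every split. Hence there are at most $V=(2m)^{d+1}$ regions. A *partial word* $y$ is an assignment outside a region $I$, called its *gap*. Its set of fillings is
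$$L_y=\{x\in\Sigma^I\mid xy\in L_n\}.$$
There are at most $2^N$ partial words.

The algorithm performs sampling *experiments*. We choose their sample sizes, which are always moderate, so that each fails with probability at most $2^{-4N}$. The lemmas below assume that no experiment fails. We justify this assumption in Section 3.3.

### 3.1. Filling Gaps

At the start, the learner draws a moderate number of examples $w_1,\dots,w_M$. They are used only in this subsection.

**Lemma 3** *There is a set of at most $\eta|L_n|$ exceptional words, fixed once the examples are drawn, with the following property. Let $b(y)$ be the number of $x\in L_y$ such that $xy$ is exceptional. For every partial word $y$, a procedure $Fill(y)$ returns a presentation of a set $G\subseteq L_y$ with*
$$|L_y\setminus G|\le2b(y),\qquad cap(G)\le64|G|.$$
*The procedure and the presentation use MQs and run in expected time $N^{O(d^2)}$.*

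*Proof.* For a region $I$ and $j\le M$, let $S_{I,j}$ be the set of $x\in\Sigma^I$ that give a word of $L_n$ when combined with the letters of $w_j$ outside $I$. One MQ decides membership in this set. For a set $S$ of assignments, let $S[y]$ consist of those that agree with $y$ wherever both are defined. Put $K=4V^2/\eta$.

*The procedure.* For all regions $I$ in order of height, all $j\le M$ and all $0\le t\le N+2$, we either construct a set $G_{I,j,t}\subseteq S_{I,j}[y]$ of capacity $2^t$ or discard the triple.

If $|I|=1$, we list $S_{I,j}[y]$ and keep it if it has at most $2^t$ elements. Otherwise we form
$$S_{I,j}[y]\ \cap\ \bigcup\ G_{I_1,j_1,t_1}\times G_{I_2,j_2,t_2}.\tag{1}$$
The union ranges over all splits of $I$ and all retained sets with $2^{t_1+t_2}\le16K^22^t$. We resize (1) to $2^t$, and discard it if the test refuses.

The capacity of (1) is at most a moderate multiple of $2^t$. Each sampler therefore makes a moderate expected number of calls at smaller height, and so does each recognizer. This gives the time bound.

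Finally, we regard the sets $G_{[n],1,t}$ as subsets of $L_y$ and estimate their densities $|G_{[n],1,t}|/2^t$ within $1/64$. Let $G$ be the union of those with estimate at least $3/64$. Every set of density at least $1/16$ is included, and every included set has density at least $1/32$. The capacities are distinct powers of two, so $cap(G)\le64|G|$.

*The exceptional words.* For the analysis, apply Remark 3(2) recursively to $L_n$. This gives a tree with at most $V$ nodes. A node $v$ has a region $I_v$ and a set $F_v\subseteq\Sigma^{I_v}$. Its children come in pairs $v_1,v_2$, and $F_v$ is the union of the products $F_{v_1}\times F_{v_2}$.

Let $O_v$ be the product of the sets of the partner nodes along the path from the root to $v$. At the root, $O_v$ contains only the empty assignment. Then $F_v\times O_v\subseteq L_n$. Call $v$ *heavy* if $|F_v||O_v|\ge\eta|L_n|/(2V)$.

Since $\sum_{o\in O_v}|L_o|\le|L_n|$, at least half of the elements $o\in O_v$ satisfy $|L_o|\le2|L_n|/|O_v|$. If $v$ is heavy, an example restricts to such an $o$ with probability at least $\eta/(4VN)$. For a suitable moderate $M$, every heavy node therefore has an index $j(v)$ such that $S_v=S_{I_v,j(v)}$ satisfies
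$$F_v\subseteq S_v,\qquad|S_v||O_v|\le2|L_n|.\tag{2}$$
At the root we may take $j(v)=1$.

Declare $w$ exceptional if it belongs to $F_v\times O_v$ for a node $v$ satisfying one of the following conditions:

- $v$ is not heavy;
- $v$ is heavy, and $|S_v[y']|>K|F_v[y']|$ for some partial word $y'$ obtained by erasing a region of $w$.

The first condition accounts for at most $\eta|L_n|/2$ words. For the second, fix $v$ and the erased region $I$, and group the elements of $F_v$ by their letters on $I_v\setminus I$. The offending groups contain at most $|S_v|/K$ elements in total. By (2), they account for at most $2|L_n|/K$ words. Summing over $v$ and $I$ gives at most $\eta|L_n|/2$ words.

*All other words are found.* Let $w\in L_n$ agree with $y$ and be non-exceptional. Every node $v$ with $w\in F_v\times O_v$ is heavy. For such a node put $c_v=|S_v[y]|\ge1$, and choose $t(v)$ with $4c_v\le2^{t(v)}<8c_v$. We show by induction that $G_{I_v,j(v),t(v)}$ is retained and contains the restriction of $w$ to $I_v$.

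The set is retained because its size is at most $c_v\le2^{t(v)}/4$. The containment is clear if $|I_v|=1$. Otherwise choose children $v_1,v_2$ whose product contains the restriction of $w$. The induction hypothesis applies to both. As $w$ is not exceptional,
$$c_{v_1}c_{v_2}\le K^2|F_{v_1}[y]|\,|F_{v_2}[y]|\le K^2c_v.$$
Thus $2^{t(v_1)+t(v_2)}\le16K^22^{t(v)}$, and the required product occurs in (1).

Suppose that $b(y)<|L_y|/2$. The set just found at the root contains all non-exceptional fillings and has density greater than $1/16$. It is included in $G$, so $|L_y\setminus G|\le b(y)$. If instead $b(y)\ge|L_y|/2$, the bound $|L_y\setminus G|\le2b(y)$ is immediate. □

### 3.2. Boxes and Their Tables

The sets produced by $Fill$ still depend on the teacher. We now construct, for each partial word $y$, a presented hypothesis $H_y$ that does not. We maintain the invariant
$$cap(H_y)\le2^9|L_y|,\tag{3}$$
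and write $err(y)=|H_y\triangle L_y|$.

Fix $y$ with gap $I$, where $|I|\ge2$. Suppose that hypotheses satisfying (3) have been fixed for all gaps of smaller height. The algorithm will compute only those that it uses. Put $F=L_y$ and $G=Fill(y)$, and assume that $cap(G)>0$. By Remark 3, $F$ is a union of at most $m$ rectangles. We fix one such cover, which is unknown to the learner.

Across a split $(I_1,I_2)$, we write elements of $\Sigma^I$ as $xz$, with $x\in\Sigma^{I_1}$ and $z\in\Sigma^{I_2}$. The set $F$ is then a table with columns $L_{yz}$ and rows $L_{yx}$. Define
$$E=\eta|F|+b(y)+\max_{(I_1,I_2)}\Big(\sum_zerr(yz)+\sum_xerr(yx)\Big).\tag{4}$$
Our aim is to achieve $err(y)\le N^7E$. The learner does not need to know $E$.

Run the sampler of $G$ a moderate number $M'$ of times. For each split and each $a\in\{1,2,4,\dots,2^{N+11}\}$, define a *box* $X\times Z$ from the sampled elements $xz$:

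- $X$ is the union of the sets $H_{yz}$ of capacity at most $a$;
- $Z$ is the union of the sets $H_{yx}$ of capacity at most $2^{21}cap(G)/(\eta a)$.

We omit boxes of capacity zero. There are at most $2N^2$ boxes. Each has capacity at most $K'cap(G)$, where $K'=2^{21}M'^2/\eta$ is moderate.

**Lemma 4** *If a rectangle $R\times R'$ of the cover has more than $8E$ elements, then some box across the same split contains all but at most $8E$ of them.*

*Proof.* By Markov's inequality, at least half of the elements $z\in R'$ satisfy
$$|L_{yz}|\le4|F|/|R'|,\qquad err(yz)\le4E/|R'|.\tag{5}$$
Also $|F\setminus G|\le2E<|R||R'|/4$. One call to the sampler of $G$ therefore produces such a $z$ with probability at least
$$\frac{|R||R'|}{4\,cap(G)}\ge\frac{\eta}{32}.$$
For a suitable moderate $M'$, the sample contains such a $z$ for every rectangle under consideration. It likewise contains an $x\in R$ satisfying the symmetric conditions.

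Let $a$ be the least power of two that is at least $2^{11}|F|/|R'|$. By (3) and (5), $cap(H_{yz})\le a$. Moreover $cap(G)\ge|G|\ge|F|/2$, so
$$a\cdot cap(H_{yx})\le\frac{2^{23}|F|^2}{|R||R'|}\le\frac{2^{21}cap(G)}{\eta}.$$
The box for $a$ thus contains $H_{yz}\times H_{yx}$. Since $R\subseteq L_{yz}$, we have $|R\setminus X|\le4E/|R'|$. Similarly $|R'\setminus Z|\le4E/|R|$, and the lemma follows. □

A box may contain many words outside $F$. To remove them we use a theorem of Alon and Naor [2]. There are an absolute constant $0<\kappa\le1$ and a deterministic polynomial-time algorithm that, given a rational matrix $(a_{ij})$, finds signs $p_i,g_j$ for which $\sum a_{ij}p_ig_j$ is at least $\kappa$ times its maximum over all signs.

For a function $\rho$ on a product of two finite probability spaces, put
$$\|\rho\|=\max_{p,q}\ \mathbb E[\rho(x,z)p(x)q(z)],$$
where $p$ and $q$ take values in $[-1,1]$. The next lemma works with one noisy copy of $\rho$ whose columns are available and another whose rows are available.

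**Lemma 5** *Let $\rho,\rho_1,\rho_2$ take values in $[-1,1]$, and put $e_i=\mathbb E|\rho-\rho_i|$. Suppose that both spaces can be sampled, and let $0<\tau<1$. With $poly(N/\tau)$ samples, evaluations and operations, we can find sign-valued functions $p,q$ such that*
$$\mathbb E[\rho pq]\ge\kappa\|\rho\|-6\tau-2(e_1+e_2).$$
*Here $p(x)$ is computed from the values $\rho_1(x,z_j)$ at sampled points $z_j$, and $q(z)$ from the values $\rho_2(x_i,z)$ at sampled points $x_i$.*

*Proof.* For each $p$ with values in $[-1,1]$, put $\psi_p(z)=|\mathbb E_x\rho_1(x,z)p(x)|$. Sample $z_1,\dots,z_\ell$ and let
$$\Delta=\sup_p\Big|\frac1\ell\sum_j\psi_p(z_j)-\mathbb E\psi_p\Big|.$$
We use the symmetrization, contraction and bounded differences inequalities [7]. With independent random signs $\sigma_j$, the first two give
$$\mathbb E\Delta\le4\,\mathbb E\,\mathbb E_x\Big|\frac1\ell\sum_j\sigma_j\rho_1(x,z_j)\Big|\le\frac4{\sqrt\ell}.$$
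Changing one $z_j$ changes $\Delta$ by at most $1/\ell$. Thus $\ell=O(N/\tau^2)$ ensures that $\Delta\le\tau$.

For $g\in\{\pm1\}^\ell$, put $U(g)=\mathbb E_x|\ell^{-1}\sum_jg_j\rho_1(x,z_j)|$. Then
$$\max_gU(g)=\max_p\frac1\ell\sum_j\psi_p(z_j)\ge\|\rho_1\|-\tau.$$
A sample of $O((\ell+N)/\tau^2)$ points $x$ estimates all $2^\ell$ values $U(g)$ within $\tau$. The Alon–Naor algorithm, applied to the sampled matrix, gives $g$ with $U(g)\ge\kappa\|\rho_1\|-3\tau$. Define
$$p(x)=\operatorname{sign}\sum_jg_j\rho_1(x,z_j),$$
with $\operatorname{sign}0=1$. The average of $\psi_p(z_j)$ is at least $U(g)$, so $\mathbb E\psi_p\ge\kappa\|\rho_1\|-4\tau$. Consequently $D(z)=\mathbb E_x\rho_2(x,z)p(x)$ satisfies
$$\mathbb E|D|\ge\kappa\|\rho\|-4\tau-2e_1-e_2.$$

Let $\hat D(z)$ be the empirical version of $D(z)$ on $\ell$ fresh points $x_i$. The random variable $\mathbb E_z|\hat D-D|$ has mean at most $1/\sqrt\ell$, and changing one point changes it by at most $2/\ell$. We may therefore assume that it is at most $\tau$. For $q=\operatorname{sign}\hat D$ we have $qD\ge|D|-2|\hat D-D|$. Hence $\mathbb E[\rho_2pq]\ge\mathbb E|D|-2\tau$. Replacing $\rho_2$ by $\rho$ costs at most $e_2$. □

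**Lemma 6** *Given a box $X\times Z$, a recognizer for a set $H\subseteq\Sigma^I$ and a moderate integer $\Lambda\ge1$, a procedure $Fit$ finds $T\subseteq X\times Z$ such that:*

1. *$|T\setminus F|\le4|F\setminus H|/\Lambda$;*
2. *every rectangle contained in $F\cap(X\times Z)$, across the split of the box, has at most $22\Lambda E/\kappa$ elements outside $H\cup T$.*

*The procedure takes a moderate number of steps, counting each MQ and each call to a sampler or recognizer as one step. The recognizer of $T$ takes a moderate number of such steps and calls only the recognizers of $H$ and of hypotheses of smaller height.*

*Proof.* Let $W$ be the capacity of the box. Use the samplers of $X$ and $Z$ as probability spaces, and let every integrand vanish when a coordinate is $\bot$. An expectation is then a sum over the box divided by $W$. Put $\tau=\eta/(64K')$, so that $\tau W\le\eta|F|\le E$.

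Let $f$ be the indicator of $F$ and $u$ the indicator of the complement of $H$. For $h:X\times Z\to[0,1]$ define
$$\Phi(h)=\mathbb E\big[\Lambda^{-1}uf(1-h)^2+(1-f)h^2\big],\qquad\rho=\Lambda^{-1}uf(1-h)-(1-f)h.$$
Obtain $\rho_1$ from $\rho$ by replacing $f(xz)$ with the indicator of $x\in H_{yz}$. Obtain $\rho_2$ by replacing it with the indicator of $z\in H_{yx}$. All three functions take values in $[-1,1]$. Changing one value of $f$ changes $\rho$ there by $\Lambda^{-1}u(1-h)+h\le1$. By (4), $e_1+e_2\le E/W$.

Start with $h=0$ and repeat the following step. Find $p,q$ by Lemma 5, and estimate $\mathbb E[\rho pq]$ within $\tau$ using MQs. If the estimate is less than $2\tau$, stop. Otherwise replace $h$ by $h+\tau pq$, clipped to $[0,1]$.

Clipping does not increase $\Phi$, and
$$\Phi(h+\tau pq)\le\Phi(h)-2\tau\,\mathbb E[\rho pq]+\tau^2.$$
Each update therefore decreases $\Phi$ by at least $\tau^2$. As $\Phi(0)\le1$, there are at most $\tau^{-2}$ updates. Return $T=\{xz\in X\times Z\mid h(x,z)\ge1/2\}$.

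Statement 1 follows from
$$|T\setminus F|/4\le W\Phi(h)\le W\Phi(0)\le|F\setminus H|/\Lambda.$$

At termination $\mathbb E[\rho pq]<3\tau$. Lemma 5 gives $\kappa\|\rho\|\le9\tau+2E/W$, so $W\|\rho\|\le11E/\kappa$. On a rectangle contained in $F\cap(X\times Z)$, the function $\rho$ is nonnegative. It is at least $1/(2\Lambda)$ at each element outside $H\cup T$, and its sum over the rectangle is at most $W\|\rho\|$. This proves statement 2.

It remains to describe the recognizer. The value $h(x,z)$ is determined by the values at $x$ of the functions $p$ chosen so far and the values at $z$ of the functions $q$. We store these values for all sampled points. To evaluate the next $p$ at a new $x$, we need $\rho_1(x,z_j)$ for each $j$. This requires one test $x\in H_{yz_j}$, one test $xz_j\in H$, and the value $h(x,z_j)$. The last is available from the earlier $p$'s at $x$ and the stored values at $z_j$. The functions $q$ are evaluated symmetrically. Membership in the box is decided by hypotheses of smaller height. □

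### 3.3. The Learner LRCA

A large penalty $\Lambda$ protects against false positives but magnifies the inherited error $E$. The learner starts with a large penalty and lowers it as the uncovered part of $F$ shrinks.

LRCA draws the examples and calls the procedure of Figure 1 on the partial word with gap $[n]$. Each hypothesis of smaller height is computed by a recursive call when first needed, and is then stored.

```
Procedure Learn(y)
 1) if the gap of y is a single position then
 2)    list L_y using MQs and return it, with capacity |L_y|;
 3) G := Fill(y);
 4) if cap(G) = 0 then return the empty set, with capacity 0;
 5) sample from G and construct the boxes;
 6) H := the empty set;
 7) for Λ = N^(8d+2), N^(8d+1), ..., N, 1 do
 8)    for each box B do T_B := Fit(B, H, Λ);
 9)    add all the sets T_B to H;
10) present H as a subset of the union of the boxes;
11) resize H to 8 cap(G);
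12) if the test accepts then return H
13)    else return the empty set, with capacity 0;
```

Figure 1: Procedure Learning from Random Corrections

**Lemma 7** *The returned hypothesis satisfies (3). If the gap has at least two positions, then $err(y)\le N^7E$.*

*Proof.* The invariant follows from $8\,cap(G)\le2^9|G|\le2^9|F|$. If line 4 returns, then $err(y)=|F\setminus G|\le2E$.

Otherwise, apply Lemmas 4 and 6 to each rectangle of the cover. After the round with penalty $\Lambda$,
$$|F\setminus H|\le m(8+22\Lambda/\kappa)E\le N^2\Lambda E.\tag{6}$$
In particular, at most $N^2E$ elements of $F$ are missing after the last round.

In the first round, each box adds at most $4\eta|F|\le4E$ false positives. A later round with penalty $\Lambda$ follows a round with penalty $N\Lambda$. By (6) and Lemma 6, each box then adds at most
$$4\cdot N^2(N\Lambda)E/\Lambda=4N^3E$$
false positives. There are at most $2N^2$ boxes and $8d+3\le N$ rounds. Thus $|H\triangle F|\le(8N^6+N^2)E$ at line 10.

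If the final test refuses, then $|H|>2\,cap(G)\ge2|G|$. It follows that $|H\setminus F|>|F|-2|F\setminus G|$. The error $|F|$ of the empty hypothesis is then at most $|H\triangle F|+4E$. In both cases the error is at most $N^7E$. □

*Correctness of LRCA.* Give each partial word its own independent random tape. For the analysis, imagine computing $H_y$ for *all* partial words, in order of height. The actual algorithm computes some of these same hypotheses.

Each call uses fresh randomness, so its experiments are valid conditionally on the examples and on all hypotheses of smaller height. There are at most $2^N$ calls. Each performs a moderate number of experiments, which is at most $2^N$. Including the initial draw of examples, the probability that any experiment fails is at most $2^{1-2N}$.

Suppose that none fails, and put $\mu(y)=\eta|L_y|+b(y)$. For every split,
$$\sum_z\mu(yz)=\sum_x\mu(yx)=\mu(y).$$
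We claim that $err(y)\le N^{8i}\mu(y)$ when the gap has height $i$. At height 0 the error is zero. At height $i>0$, the induction hypothesis gives $E\le3N^{8(i-1)}\mu(y)$, and Lemma 7 proves the claim.

For the gap $[n]$, Lemma 3 gives $\mu\le2\eta|L_n|$. Hence
$$|H\triangle L_n|\le2N^{8d}\eta|L_n|=2|L_n|/N^2\le\varepsilon|L_n|.$$
Also $|H|\ge|L_n|/2$ and $cap(H)\le2^9|L_n|$. Repeating the sampler until it succeeds therefore gives a uniform element of $H$ after $O(1)$ expected attempts. The presentation of $H$ is built from stored data and hypotheses of smaller height, so it never consults the teacher.

*Time analysis of LRCA.* Each call makes a moderate number of recursive calls, and the recursion has depth at most $d$. There are thus $N^{O(d^2)}$ calls in total. By Lemmas 3 and 6, they use $N^{O(d^2)}$ MQs in expectation.

By Lemma 6, each round multiplies the bound on the cost of recognition by a moderate factor. There are $O(d)$ rounds at each of $d$ heights. Every recognizer therefore runs in time $N^{O(d^3)}$.

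The ratio of capacities at line 11 is moderate. The sampler of $H_y$ thus makes a moderate expected number of calls to recognizers and to samplers of smaller height. Its expected time is $N^{O(d^3)}$, and the same bound holds for the whole construction.

These bounds apply to the work done until termination or the first failed experiment. We stop the algorithm if it exceeds either the time bound or the query bound by a factor $N^2$. By Markov's inequality, the total probability of failure is at most $2/N^2+2^{1-2N}\le\delta$. This concludes the proof of Theorem 1. □

## 4. Running Example and Comparative Results

We illustrate the boxes on the copy language $L=\{\alpha\alpha\mid\alpha\in\{0,1\}^*\}$. It is not context-free, but it has an MCFG of fan-out 2. Here $L_4=\{0000,0101,1010,1111\}$. Across the split $(\{1,2\},\{3,4\})$ its table is the identity matrix. Across $(\{1,3\},\{2,4\})$ it is the single rectangle of Table 1.

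Table 1: $L_4$ across the split $(\{1,3\},\{2,4\})$

| | 00 | 11 | 01 | 10 |
|---|---|---|---|---|
| **00** | 1 | 1 | 0 | 0 |
| **11** | 1 | 1 | 0 | 0 |
| **01** | 0 | 0 | 0 | 0 |
| **10** | 0 | 0 | 0 | 0 |

The sampled word $0101$ leads to recursive calls on $\square1\square1$ and $0\square0\square$. Both have the fillings $\{00,11\}$, and their product is $L_4$. One level lower, the set $\{00,11\}$ is a union of two rectangles. The box $\{0,1\}\times\{0,1\}$ covers both, but also contains $01$ and $10$. Excluding such elements is the task of $Fit$.

For even $n$, this language has density $2^{-n/2}$. The empty hypothesis would meet any inverse-polynomial additive error bound under the uniform distribution on $\{0,1\}^n$, for large $n$. Its relative error, however, is 1. The middle prefix–suffix matrix has rank $2^{n/2}$, so the bound of [17] is exponential here.

Table 2 compares our result with the closest earlier ones. EQ stands for equivalence query. The rows have different teachers and success criteria, and several earlier algorithms are faster on their own classes.

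Table 2: Comparative results

| Source | Target | Information | Guarantee | Time |
|---|---|---|---|---|
| [3], [5] | DFA | MQ or CQ, and EQ | exact | polynomial |
| [13] | simple deterministic grammars | MQ, extended EQ | exact | polynomial |
| [22] | congruential MCFG of fixed fan-out and rank | MQ, EQ | exact | polynomial |
| [8] | DNF formulas | uniform positive examples | total variation $\varepsilon$ | quasi-polynomial |
| [17] | low rank, including unambiguous automata | random completions | total variation $\varepsilon$ at length $n$ | polynomial |
| LRCA | all MCFG of fixed fan-out and rank | RCQ only | relative error $\varepsilon$ at length $n$ | quasi-polynomial |

## 5. Concluding Remarks

Random choice among correct answers allows approximate learning, at any given length and without equivalence queries, of all multiple context-free languages of fixed fan-out and rank. No assumption of determinism, unambiguity or density is needed. A CQ also answers an MQ, so the same result holds for the teacher of [5] when the learner additionally hears uniformly random sentences. Theorem 1 tolerates bias in these sentences, provided that no word is less likely than under the uniform distribution by more than a factor $N$.

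Remark 1 shows that least corrections alone do not suffice, and that random corrections alone do not give efficient exact identification. We leave open whether the running time can be made polynomial, and whether the learner can output a grammar within a comparable time bound.

## Annex, Proofs of Remarks

**Remark 1.** *Proof.*

1. Use the alphabet $\{\#,0,1\}$, with $\#$ least, and put
$$L^w=\{w\}\cup\{\alpha\#\mid|\alpha|\ne n-1\}.$$
This language has a DFA with $O(n)$ states. Its only word of length $n$ is $w$, so relative error below 1 requires $H=\{w\}$.

   Suppose that $\alpha$ is neither $w$ nor its prefix of length $n-1$. If $\alpha$ belongs to the second set, its correction is $\lambda$. Otherwise its correction is $\#\#$ when $|\alpha|=n-1$, and $\#$ when $|\alpha|\ne n-1$. These answers do not depend on $w$. Run the learner with them. Each query is answered incorrectly for at most two values of $w$, and the output is correct for at most one.

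2. Run the learner with the teacher for $\{0,1\}^n$. This run is independent of $w$. By rejection sampling, it can be coupled to agree with the true run unless some answer completes its query to $w$. That event has probability at most $q/2^n$. The output of the independent run equals the target with probability at most $2^{-n}$. □

**Remark 2.** *Proof.* An *item* is a nonterminal together with pairwise disjoint, possibly empty, intervals for its components. It represents the assignments on these intervals that spell a derivable tuple. There are at most $s(n+1)^{2k}$ items. A smallest derivation repeats no item along a branch, so its height is at most the number of items. Introduce a union gate for each item and each height up to this bound.

A rule can be placed on intervals in $n^{O(k(r+1))}$ ways. Each placement is a product of at most $n$ single letters and at most $r$ items of the preceding height. The letters occupy at most $k(r+1)$ intervals. Starting from the empty assignment, multiply first by the letters from left to right and then by the items. Every intermediate scope is a union of at most $k(2r+1)$ intervals.

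Connect each such product to the gate of the item that it produces. The output is the start symbol on $[n]$ at the greatest height. Both the number of gates and $|\mathcal J|$ are $(sn)^{O(1)}$. □

**Remark 3.** *Proof.*

1. Intersect every scope with $I'$. Replace a leaf at a fixed position by the set containing the empty assignment if the leaf allows the fixed letter, and by $\emptyset$ otherwise.

2. Take a derivation of an element of $F$, choosing one child at each union gate and both children at each product gate. Descend from the output, following a child of largest scope at each product. The scope size falls by at most half at each step, and leaves have scope size at most $1\le2|I|/3$. We therefore meet a gate $g$ whose scope $I_1$ satisfies $|I|/3<|I_1|\le2|I|/3$. Thus $(I_1,I\setminus I_1)$ is a split.

   Let $R_g$ be the set computed by $g$. Let $R'_g$ be the set of assignments on $I\setminus I_1$ obtained from derivations through $g$, with $g$ left unexpanded. Any derivation from $g$ can be inserted there. Hence $R_g\times R'_g\subseteq F$, and these at most $m$ rectangles cover $F$. The subsystem below $g$ shows that $R_g\in\mathcal C(I_1)$.

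   To compute $R'_g$, keep the gates whose scopes are disjoint from $I_1$. Replace each gate $h$ whose scope contains $I_1$ by a gate $h'$ with $I_1$ removed from its scope, and delete all other gates. The gate $g'$ contains only the empty assignment. For $h\ne g$, a union becomes the union of its primed children. A product with a child whose scope contains $I_1$ becomes the product of that child's primed gate and the other child. Every remaining $h'$ is an empty union. This system computes $R'_g$ and has at most $m$ gates. □

**Remark 4.** *Proof.* The case $cap(G)=0$ is trivial. Otherwise the sampler succeeds with probability $p=|G|/cap(G)$. Estimating $p$ within $1/(16D)$ estimates $|G|$ within $c/16$, which gives the test by Hoeffding's inequality.

Put $\gamma=cap(G)/c$. If $\gamma\le1$, run the old sampler with probability $\gamma$, and otherwise return $\bot$.

If $\gamma>1$, we use Huber's Bernoulli factory [11]. Given $\gamma$ and independent tosses of a coin of unknown bias $p$, where $\gamma p\le1/2$, it produces a coin of bias exactly $\gamma p$ with $O(\gamma)$ expected tosses and operations. Apply it to the event that the old sampler succeeds. On tails, return $\bot$. On heads, repeat the old sampler until it succeeds, and return its result.

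Each element of $G$ is returned with probability $\gamma p/|G|=1/c$. The final repetition contributes at most $\gamma$ calls in expectation. □
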